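# When Is the Maximum-Degree Bound for Pliable Index Coding Tight?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pliable index coding (PICOD) problem in which each message is unknown to at most $\Delta$ clients can be solved with $\Delta$ transmissions. We ask when this bound is optimal, and how much can be saved when it is not. For the broadcast rate, where coding over blocks is allowed, we show that the bound is tight exactly when every choice of decoded messages produces a decoding chain of length $\Delta$. In every other case a linear scheme saves $\Omega(3^{-\Delta/3})$ in rate, whatever the numbers of clients and messages. This order is best possible for linear schemes. There are also problems on which some saving is possible but no scheme, linear or not, saves more than $O(2^{-\Delta/3})$. Finally, for every fixed $\Delta\ge3$, deciding whether the broadcast rate equals $\Delta$ is coNP-complete. It is NP-hard even to distinguish problems solvable with two transmissions from problems that need all $\Delta$.

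## I. Introduction

Pliable index coding was introduced by Brahma and Fragouli [1] as a relaxation of the index coding problem of Birk and Kol [2]. A server broadcasts to clients that each know some of its messages. A client is satisfied once it learns any one message from its *request-set*, the set of messages it does not know. The aim is to satisfy all clients with a short broadcast.

Song and Fragouli [3] gave a polynomial-time algorithm that uses $O(\log^2 n)$ transmissions for $n$ clients. Krishnan, Mathew and Kalyanasundaram [4] studied the problem through the hypergraph $\mathcal H$ of request-sets. In this model, Tulasi Sowjanya, Subramanian and Krishnan [5] proved that the optimal length $\beta(\mathcal H)$ satisfies
$$\eta(\mathcal H)\le\beta(\mathcal H)\le\Delta(\mathcal H).$$
Here $\Delta(\mathcal H)$ is the maximum degree, and a greedy linear scheme achieves it. The *nesting number* $\eta(\mathcal H)$ is the largest number of levels in a complete binary tree of request-sets in which siblings are disjoint subsets of their parent. A more general nesting number appears in [6]. Like the converses in [7], [8], these lower bounds rest on decoding chains and the acyclic subgraph bound of [9].

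Both [5] and [6] note that $\eta=\Delta$ is sufficient for the degree bound to be tight. To our knowledge, no exact criterion has been given, and the size of the saving in the remaining cases has not been studied. For graph coloring these questions are classical. Brooks' theorem [10] identifies the graphs for which the greedy bound is tight. The fractional chromatic number either equals the greedy bound or falls short of it by at least $1/2$ [11].

We study both questions for the broadcast rate $\beta^*(\mathcal H)$ and its linear version $\lambda^*(\mathcal H)$, which are defined in Section II. Let $\Delta(\mathcal H)\le\Delta$.

- In Section III we show that $\beta^*(\mathcal H)=\Delta$ if and only if the decoding chain bound equals $\Delta$. Otherwise $\lambda^*(\mathcal H)\le\Delta-c_0\,3^{-\Delta/3}$, for an absolute constant $c_0>0$ (Theorem 1 and Corollary 1).
- In Section IV we construct, for each $\Delta\ge3$, a problem with rate below $\Delta$ for which $\lambda^*\ge\Delta-3^{1-\lfloor\Delta/3\rfloor}$ and $\beta^*\ge\Delta-2^{1-\lfloor\Delta/3\rfloor}$ (Theorem 2). The gap below $\Delta$ is therefore $\Theta(3^{-\Delta/3})$ for linear schemes and $2^{-\Theta(\Delta)}$ for general schemes.
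- In Section V we show that, for each fixed $\Delta\ge3$, it is NP-hard to distinguish $\beta(\mathcal H)\le2$ from $\beta^*(\mathcal H)=\beta(\mathcal H)=\Delta$ (Theorem 3). Unless P = NP, no efficient algorithm can thus improve the guarantee of [5] by even one transmission on the problems solvable with two. The case $\Delta=3$ shows that testing for schemes of length two, whose complexity was raised in [5], is NP-hard.

Section VI lists some open questions.

*Notation.* We write $[k]=\{1,\dots,k\}$. Directed graphs have no loops. A *digon* is a directed cycle of length two, and a *long cycle* is an induced directed cycle of length at least three. If $K$ is a space of vectors with coordinates indexed by clients, then $K(T)$ is the subspace of vectors supported on the set $T$.

## II. System Model and Decoding Chains

A PICOD hypergraph $\mathcal H$ has a set $V$ of messages and a nonempty set $\mathcal C$ of clients. Client $x$ has a nonempty request-set $R_x\subseteq V$ and knows all messages outside $R_x$. Put $B_v=\{x: v\in R_x\}$, so that $\Delta(\mathcal H)=\max_v|B_v|$.

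In a scheme of block length $t$ and length $\ell$, the messages $b_v\in\mathbb F_q^t$ are encoded into a broadcast $Y\in\mathbb F_q^\ell$. The scheme fixes a *decoding choice* $D=(d_x)_{x\in\mathcal C}$ with $d_x\in R_x$. Each client $x$ must recover $b_{d_x}$ from $Y$ and its side-information. We call $d_x$ the *demand* of $x$.

The *broadcast rate* $\beta^*(\mathcal H)$ is the infimum of $\ell/t$ over all schemes and all finite fields. The same infimum over linear encoders is $\lambda^*(\mathcal H)$. The quantity $\beta(\mathcal H)$ of [5] is the least $\ell$ attainable with $t=1$, so $\beta^*\le\beta$.

Given $D$, define
$$P_x=R_x\setminus\{d_x\},\qquad F_T=\bigcap_{x\in T}P_x\quad(T\subseteq\mathcal C),\qquad F_\emptyset=V.$$

**Definition 1.** A set of clients is a *chain* for $D$ if it can be ordered as $x_1,\dots,x_k$ so that $d_{x_j}\in P_{x_i}$ whenever $i<j$. Its length is $k$. The *chain number* $\mu(\mathcal H)$ is the largest $k$ such that every decoding choice has a chain of length $k$.

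This is the bound of [9], minimized over decoding choices. Subsets of chains are chains, and the members of a chain have distinct demands. A chain is contained in $B_v$, where $v$ is its last demand. Hence, if $\Delta(\mathcal H)\le\Delta$, every chain of length $\Delta$ is one of the sets $B_v$.

Our converse uses a form of the polymatroid bound of Blasiak, Kleinberg and Lubetzky [12].

**Definition 2.** A *rank function* for $(\mathcal H,D)$ is a nondecreasing submodular function $r:2^V\to\mathbb R$ with $r(\emptyset)=0$ and
$$r(S\cup\{d_x\})=r(S)+1\qquad\text{for all }x\in\mathcal C,\ S\subseteq P_x.\tag{1}$$
Let $\sigma(\mathcal H)$ be the infimum of $r(V)$ over all $D$ and all rank functions $r$.

Every scheme gives a rank function with $r(V)\le\ell/t$. Take independent uniform messages and put
$$r(S)=\frac{H(Y\mid b_{V\setminus S})}{t\log q}=\frac{H(Y,b_{V\setminus S})}{t\log q}-|V\setminus S|.$$
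The first expression is nondecreasing and the second is submodular. Equation (1) holds because $Y$ and the messages outside $S\cup\{d_x\}$ determine $b_{d_x}$.

We write $r(S\mid T)=r(S\cup T)-r(T)$. This quantity is nonnegative and nonincreasing in $T$. Hence the symmetric quantity $I(S;T)=r(S)-r(S\mid T)$ is nondecreasing in each argument.

**Lemma 1.** *Let $r$ be a rank function, and let $A$ and $U$ be disjoint sets of clients whose union is a chain. Then*
$$I(F_A;F_U)\le r(V)-|A|-|U|.$$
*In particular, $r(F_U)\le r(V)-|U|$ for every chain $U$.*

*Proof.* We use induction on $|A|+|U|$. Equality holds when both sets are empty. Otherwise let $x$ be the last member of the chain, and assume by symmetry that $x\in A$. Then $d_x$ lies in both $F_{A\setminus\{x\}}$ and $F_U$. By (1) and monotonicity,
$$I(F_A;F_U)+1=I(F_A\cup\{d_x\};F_U)\le I(F_{A\setminus\{x\}};F_U),$$
which completes the induction. The last assertion is the case $A=\emptyset$. ∎

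Together with the greedy scheme of [5], this gives
$$\mu(\mathcal H)\le\sigma(\mathcal H)\le\beta^*(\mathcal H)\le\lambda^*(\mathcal H)\le\Delta(\mathcal H).\tag{2}$$

## III. Improving on the Maximum Degree in the Absence of Long Chains

In a linear scheme, each client applies linear maps to the broadcast. We choose these maps first, and arrange that the maps of the clients in each set $B_v$ of size $\Delta$ are linearly dependent. Throughout Subsections III-A and III-B, we fix a decoding choice $D$, an integer $\Delta\ge\max\{2,\Delta(\mathcal H)\}$, and a field with $q>|V|$.

### A. From dependencies among clients to schemes

Call a subspace $K\subseteq\mathbb F_q^{\mathcal C}$ *admissible* if
$$\sum_{x:\,d_x=v}\xi_x=0\qquad\text{for all }v\in V,\ \xi\in K(B_v).$$

**Lemma 2.** *Let $K_1,\dots,K_t$ be admissible. Let $\ell$ be an integer such that*
$$\sum_{s=1}^t\bigl(|B_v|-\dim K_s(B_v)\bigr)\le\ell\qquad\text{for all }v\in V.$$
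*Then there is a linear scheme of block length $t$ and length $\ell$.*

*Proof.* Let $W=\bigoplus_s\mathbb F_q^{\mathcal C}/K_s$, and let $w_{x,s}$ be the image of the $x$-th unit vector in the $s$-th summand. The subspace $W_v$ spanned by $\{w_{x,s}:x\in B_v,\ s\in[t]\}$ has dimension at most $\ell$.

There is a linear map $\pi:W\to\mathbb F_q^\ell$ that is injective on every $W_v$. Indeed, fewer than $q$ proper subspaces cannot cover a vector space. So, while the dimension exceeds $\ell$, we may take the quotient by a vector outside the images of all the $W_v$.

Fix $v$ and $s$. By admissibility, there is a linear functional on $W_v$ that sends $w_{x,s'}$, for $x\in B_v$, to $1$ if $(d_x,s')=(v,s)$ and to $0$ otherwise. Since $\pi$ is injective on $W_v$, this functional has the form $w\mapsto\langle\pi w,a_{v,s}\rangle$ for some $a_{v,s}\in\mathbb F_q^\ell$.

The server sends $Y=\sum_{v,s}b_{v,s}a_{v,s}$. Then $\langle\pi w_{x,s},Y\rangle$ equals $b_{d_x,s}$ plus a combination of symbols of messages outside $R_x$. Thus client $x$ recovers its demand. ∎

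Define a directed graph $G$ on $\mathcal C$ by drawing $x\to y$ whenever $x\ne y$ and $d_x\notin P_y$. By topological sorting, a set of clients is a chain exactly when it induces an acyclic subgraph.

Let $Z_x$ be the set of clients, including $x$, to which $x$ has no arc. Then $Z_x\subseteq B_{d_x}$, so $|Z_x|\le\Delta$. We also have
$$x\to y\ \text{ and }\ y\in B_{d_x}\quad\Longrightarrow\quad d_y=d_x\ \text{ and }\ y\to x.\tag{3}$$

**Lemma 3.** *The following spaces are admissible:*

1. *the span of the indicator vectors of pairwise disjoint long cycles of $G$;*
2. *the space of vectors with coordinate sum zero supported on $J$, where every two members of $J$ form a digon.*

*Proof.* In the first case, a vector of $K(B_v)$ is a combination of indicators of long cycles contained in $B_v$. Such a cycle has no member with demand $v$, since by (3) that member and its successor would form a digon.

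In the second case, (3) shows that either all members of $J\cap B_v$ have demand $v$ or none do. The required sum vanishes either way. ∎

### B. Counting induced cycles

The graph $G$ may be large and dense. Even so, each long cycle meets only boundedly many others.

**Lemma 4.** *Each long cycle of $G$ meets at most $C_0\,3^{\Delta/3}$ long cycles, itself included, where $C_0=3\sum_{u\ge1}u^3\,3^{-u/3}$.*

*Proof.* We first count paths. Fix a vertex $y$ and a set $M$ of $m$ other vertices. Consider the induced paths $y\leftarrow z_1\leftarrow\dots\leftarrow z_j$ with $j\ge0$ and all $z_i\in M$. We show by induction on $m$ that there are at most $3^{1+m/3}-1$ of them.

Let $y$ have $a$ in-neighbors in $M$. If $a=0$, there is just one path. Otherwise, in a nontrivial path, $z_1$ is one of these in-neighbors and the later vertices lie among the other $m-a$ vertices. The number of paths is then at most
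$$1+a\bigl(3^{1+(m-a)/3}-1\bigr)\le3^{1+m/3}-1.$$
For $a=1$ this inequality follows from $3(3^{1/3}-1)>1$. For integers $a\ge2$ it follows from $a\le3^{a/3}$.

Now let $x_1\to\dots\to x_k\to x_1$ be a long cycle. Fix $i\in[k]$ and put $x=x_i$. We count the long cycles that contain $x$ and avoid $x_1,\dots,x_{i-1}$. All but at most one of $x_1,\dots,x_i$ lie in $Z_x$. Hence $Z'=Z_x\setminus\{x_1,\dots,x_i\}$ has at most $\Delta-i+1$ elements.

Write a cycle being counted as $x\leftarrow y_1\leftarrow\dots\leftarrow y_h\leftarrow x$, with $h\ge2$. Let $A$ be the set of in-neighbors of $x$ in $Z'$. Then $y_1\in A$. For a fixed $y_1$, put
$$M=(Z'\setminus A)\cap Z_{y_1},\qquad u=\Delta-|M|\ge i-1+|A|\ge\max\{i,|A|\}.$$
Since the cycle is induced, $y_2,\dots,y_{h-1}$ lie in $M$, while $y_h$ lies in $Z_{y_1}\setminus M$. There are at most $3^{1+|M|/3}$ choices for the former and at most $u$ for the latter. So this $y_1$ accounts for at most
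$$3u\,3^{(\Delta-u)/3}\le\frac{3\cdot3^{\Delta/3}}{|A|}\,u^2\,3^{-u/3}$$
cycles. Summing over $y_1\in A$ gives at most $3\cdot3^{\Delta/3}\sum_{u\ge i}u^2\,3^{-u/3}$. Summing over $i$ proves the lemma. ∎

### C. The characterization

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, if $\Delta(\mathcal H)\le\Delta$ and $\mu(\mathcal H)<\Delta$, then*
$$\lambda^*(\mathcal H)\le\Delta-c_0\,3^{-\Delta/3}.$$

*Proof.* Since $\mu\ge1$, we have $\Delta\ge2$. Choose $D$ with no chain of length $\Delta$. By Lemma 4 and greedy coloring, the long cycles of $G$ can be partitioned into $k=\lfloor C_0\,3^{\Delta/3}\rfloor$ classes, possibly empty, of pairwise disjoint cycles. Choose a random admissible space $K$ by one of the following procedures, each with probability $1/2$.

- Pick one of the $k$ classes uniformly and apply part 1 of Lemma 3.
- Put each client in a set $J_0$ independently with probability $1/\Delta$. Apply part 2 of Lemma 3 to $J=\{x:Z_x\cap J_0=\{x\}\}$, any two members of which form a digon.

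Suppose $|B_v|=\Delta$. Then $B_v$ is not a chain, so it contains a directed cycle. A shortest such cycle is a long cycle or a digon. The first procedure selects a given long cycle with probability $1/k$. The second puts a given digon inside $J$ with probability at least
$$\Delta^{-2}(1-1/\Delta)^{2\Delta-2}\ge(e\Delta)^{-2}.$$
In either event $K(B_v)\ne0$. Thus $K(B_v)\neq0$ with probability at least
$$p=\tfrac12\min\{1/k,\ (e\Delta)^{-2}\}\ge c_0\,3^{-\Delta/3},$$
for a suitable absolute constant $c_0$.

It follows that the expectation of $|B_v|-\dim K(B_v)$ is at most $\Delta-p$. This also holds trivially when $|B_v|<\Delta$. The distribution of $K$ has rational probabilities, so it is uniform on some list $K_1,\dots,K_t$. Lemma 2 now applies with $\ell=\lfloor(\Delta-p)t\rfloor$. ∎

Combining Theorem 1 with (2) gives the criterion for tightness.

**Corollary 1.** *If $\Delta(\mathcal H)\le\Delta$, then the three statements $\beta^*(\mathcal H)=\Delta$, $\lambda^*(\mathcal H)=\Delta$ and $\mu(\mathcal H)=\Delta$ are equivalent.*

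**Remark 1.** Projecting subspaces of small dimension into a common space is the idea behind local coloring [13]; see also local time sharing [14]. Those works bound the dimension seen by each client. Lemma 2 bounds it at each message, in the spirit of the duality for linear index codes in [15]. Coding along cycles is used in [9], and induced cycles appear as "unicycles" in [16]. The additional step here is to treat all the sets $B_v$ at once, with a loss that depends only on $\Delta$ and has the optimal order.

## IV. A Converse Showing That the Saving Can Be Exponentially Small

We now show that the exponential dependence on $\Delta$ in Theorem 1 is necessary, even for nonlinear schemes.

**Theorem 2.** *Let $\Delta\ge3$ and $L=\lfloor\Delta/3\rfloor$. There is a hypergraph $\mathcal H_\Delta$ with $\Delta(\mathcal H_\Delta)\le\Delta$ and $\mu(\mathcal H_\Delta)<\Delta$ such that*
$$\lambda^*(\mathcal H_\Delta)\ge\Delta-3^{1-L}\qquad\text{and}\qquad\beta^*(\mathcal H_\Delta)\ge\sigma(\mathcal H_\Delta)\ge\Delta-2^{1-L}.$$

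### A. A cyclic arrangement of nested collections

Let $\mathcal N_k$ be the basic nested collection of [5]. Its messages are the binary strings of length $k-1$. For each string of length at most $k-1$, the messages extending that string form a request-set. Every message has degree $k$. Starting at the root and repeatedly passing to the child that omits the current demand, we obtain a chain of length $k$. Hence $\sigma(\mathcal N_k)=k$ by (2).

To *attach* a hypergraph $\mathcal K$ to a set $T$ of at most $\Delta$ clients, add $\Delta+1$ disjoint copies of $\mathcal K$, with new messages and new clients. Then insert all the new messages into the request-set of every client in $T$.

For any decoding choice, some copy contains no demand of a client in $T$. The messages of that copy lie in $F_T$, and a rank function restricts to a rank function of the copy. Therefore
$$r(F_T)\ge\sigma(\mathcal K).\tag{4}$$

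We define $\mathcal H_\Delta$ by induction on $L$. For $L=1$, the hypergraph $\mathcal N_{\Delta-1}$ has all the required properties.

For $L\ge2$, take $L$ *layers* $X_1,\dots,X_L$ of three *base clients* each, with indices read cyclically. For each $x\in X_i$, create a message $v_x$ and two further clients $x'$ and $x''$. Put $v_x$ in the request-sets of $x'$, of $x''$, and of every base client outside $X_{i+1}$.

Write $A_j=X_1\cup\dots\cup X_j$, with $A_0=\emptyset$. A *transversal* of some layers consists of one client from each of them. Complete the construction by attaching

- (a) $\mathcal N_{\Delta-2}$ to $\{x,x'\}$, and separately to $\{x,x''\}$, for each base client $x$;
- (b) $\mathcal N_{\Delta-L}$ to each transversal of $X_1,\dots,X_L$;
- (c) $\mathcal H_{\Delta-3j}$ to $A_j$, for $1\le j\le L-2$.

The attachments (a) force $x$ to decode $v_x$ in any scheme of rate below $\Delta$. The attachments (b) force any saving to be realized on each of the $3^L$ transversals. The attachments (c) are needed only against nonlinear schemes.

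### B. Proving Theorem 2

Let $L\ge2$, and assume the theorem for all smaller values of $L$.

*Step 1: degree and chain number.* Each $v_x$ has degree $3L-1<\Delta$, and each attached message has degree at most $\Delta$.

Let $x$, $x'$ and $x''$ all demand $v_x$. In each copy of $\mathcal H_{\Delta-3j}$, use a decoding choice with no chain of length $\Delta-3j$. Choose the remaining demands arbitrarily.

A chain of length $\Delta$ would equal $B_v$ for a message $v$ in a copy attached to some set $T$. It would consist of $T$ and $\Delta-|T|$ clients of that copy. In case (a), the two members of $T$ have the same demand, so $T$ is not a chain. In case (b), each member's demand is known to another member, so no member of $T$ can come last. Case (c) is excluded by the choice made in the copy. Hence $\mu(\mathcal H_\Delta)<\Delta$.

*Step 2: the demands of the base clients are forced.* Consider any decoding choice that has a rank function with $r(V)<\Delta$. Since $R_{x'}\subseteq R_x$, the pair $\{x,x'\}$ is a chain if $d_x\ne d_{x'}$. Lemma 1 and (4) would then give $r(V)\ge(\Delta-2)+2$. So $d_x=d_{x'}$, and likewise $d_x=d_{x''}$. As $R_{x'}\cap R_{x''}=\{v_x\}$, we get $d_x=v_x$ for every base client $x$.

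It follows that any set of base clients that misses some layer $X_j$ is a chain. To see this, order it by layers as $X_{j+1},\dots,X_L,X_1,\dots,X_{j-1}$. Each demand is then known only to later clients in the order.

Also, by (4), every transversal $U$ of all $L$ layers satisfies
$$r(F_U)\ge\Delta-L.\tag{5}$$

*Step 3: linear schemes.* Let $Y=\sum_vG_vb_v$ be a linear scheme of rate $\ell/t=\Delta-c$, where $c>0$. In its rank function, $t\,r(S)$ is the rank of the matrix $(G_v)_{v\in S}$. By Step 2 and (1), each base client $x$ has a $t\times\ell$ matrix $M_x$ with
$$M_xG_{v_x}=\mathrm{Id},\qquad M_xG_v=0\quad(v\in P_x).$$
Let $K$ be the space of tuples $(\xi_x)_{x\in A_L}$ of row vectors in $\mathbb F_q^t$ such that $\sum_x\xi_xM_x=0$.

Let $U$ be a transversal of all the layers. By (5), the $Lt$ rows of the matrices $M_x$, $x\in U$, annihilate a space of dimension at least $(\Delta-L)t$. They therefore span at most $(L-c)t$ dimensions, and so $\dim K(U)\ge ct$.

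For $\xi\in K$ and $x\in X_i$, multiplying the relation by $G_{v_x}$ gives
$$\xi_x=-\sum_{y\in X_{i+1}}\xi_yM_yG_{v_x}.$$
A member of $K$ that vanishes on one layer thus vanishes on all of them. Hence restriction to any one layer is injective on $K$, and $\dim K\le3t$.

Now let $j\in[L]$, and let $U$ be a transversal of $X_{j+1},\dots,X_L$. Consider the three subspaces $K(A_{j-1}\cup\{y\}\cup U)$, for $y\in X_j$, of $K(A_j\cup U)$. Their restrictions to $X_j$ have disjoint supports, so their sum is direct. Induction on $j$ gives $\dim K(A_j\cup U)\ge3^jct$. Taking $j=L$, we obtain $c\le3^{1-L}$.

*Step 4: general schemes.* Suppose that a rank function has $r(V)=\Delta-c$ with $c>2^{1-L}$. Step 2 applies. By (4) and the induction hypothesis on $L$,
$$r(F_{A_j})\ge\Delta-3j-2^jc\qquad(0\le j\le L-2),\tag{6}$$
where the case $j=0$ is the definition of $c$.

*Claim.* For $0\le j\le L-1$ and every transversal $U$ of $X_{j+1},\dots,X_L$,
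$$r(F_{A_j}\mid F_U)\le L-j-(2^{j+1}-1)c.\tag{7}$$

The left side of (7) is nonnegative. So the case $j=L-1$ gives $c\le1/(2^L-1)\le2^{1-L}$, a contradiction. It therefore suffices to prove the claim.

For $j=0$, the claim follows from (5). For $j\ge1$, assume it for $j-1$. Write $X_j=\{y_1,y_2,y_3\}$ and put
$$S=F_{A_{j-1}},\qquad S^*=F_{A_j},\qquad T=F_U,\qquad T_i=F_{U\cup\{y_i\}}.$$
The set $A_{j-1}\cup U$ misses $X_j$, so it is a chain. By Lemma 1 and (6),
$$r(S\mid T)=r(S)-I(S;T)\ge L-j-(2^{j-1}-1)c.\tag{8}$$

Let $E=S^*\cup\{v_{y_1},v_{y_2},v_{y_3}\}$ and $E_i=E\setminus\{v_{y_i}\}$. The only base clients that know the messages $v_{y_i}$ lie in $X_{j+1}$, which is disjoint from $A_j$. Hence $E\subseteq S$ and $E_i\cup T_i\subseteq P_{y_i}$. Using (1) and then $T_i\subseteq T$,
$$
\begin{aligned}
r(S\mid T_i)&=r(E_i\mid T_i)+1+r(S\mid E\cup T_i)\\
&\ge r(E_i\mid T)+1+r(S\mid E\cup T).
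\end{aligned}
$$
Submodularity, applied first to $E_1,E_2$ and then to $E_1\cap E_2,E_3$, gives
$$\sum_{i=1}^3r(E_i\mid T)\ge2r(E\mid T)+r(S^*\mid T).$$
We also have $r(E\mid T)+r(S\mid E\cup T)=r(S\mid T)$. Summing over $i$ and dropping one nonnegative term $r(S\mid E\cup T)$, we get
$$\sum_{i=1}^3r(S\mid T_i)\ge3+2r(S\mid T)+r(S^*\mid T).\tag{9}$$
Bound each term on the left of (9) by the claim for $j-1$, and apply (8). This gives
$$
\begin{aligned}
r(S^*\mid T)&\le3\bigl[L-j+1-(2^j-1)c\bigr]-3-2\bigl[L-j-(2^{j-1}-1)c\bigr]\\
&=L-j-(2^{j+1}-1)c.
\end{aligned}
$$
This proves the claim, and hence Theorem 2. ∎

### C. The gap below the degree bound

Let $\gamma(\Delta)$ be the infimum of $\Delta-\beta^*(\mathcal H)$ over all $\mathcal H$ with $\Delta(\mathcal H)\le\Delta$ and $\beta^*(\mathcal H)<\Delta$. Define $\gamma_{\rm lin}(\Delta)$ in the same way from $\lambda^*$. Theorems 1 and 2, with Corollary 1, give the following.

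**Corollary 2.** *For all $\Delta\ge3$,*
$$c_0\,3^{-\Delta/3}\le\gamma_{\rm lin}(\Delta)\le9\cdot3^{-\Delta/3},\qquad c_0\,3^{-\Delta/3}\le\gamma(\Delta)\le4\cdot2^{-\Delta/3}.$$

In particular, no bound $\beta^*\le(1-\varepsilon)\Delta+\varepsilon\mu$ holds with an absolute constant $\varepsilon>0$. The analogous bound for fractional graph coloring holds with $\varepsilon=1/2$ [11].

**Remark 2.** Theorem 1 never changes the decoding choice, and Theorem 2 covers every choice. So Corollaries 1 and 2 also hold for ordinary index coding in which each message is unknown to at most $\Delta$ clients and several clients may demand the same message.

**Remark 3.** Cyclically arranged layers of size three are also essentially the extremal structure for the number of induced cycles in an undirected graph. Morrison and Scott [17] showed that this number is $\Theta(3^{n/3})$ at its maximum over graphs with $n$ vertices.

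## V. Hardness of Improving on the Maximum Degree

Corollary 1 quantifies over all decoding choices. The next result shows that no efficiently testable criterion can replace it, unless P = NP.

**Theorem 3.** *Fix $\Delta\ge3$. Given a hypergraph $\mathcal H$ with $\Delta(\mathcal H)=\Delta$, it is NP-hard to distinguish the following two cases:*

1. *$\mathcal H$ has a linear scheme with $t=1$ and $\ell=2$ over every finite field;*
2. *$\mu(\mathcal H)=\beta^*(\mathcal H)=\beta(\mathcal H)=\Delta$.*

### A. An auxiliary set system

We use the following consequence of the PCP theorem and parallel repetition [18], [19]; for the regular form see [20].

*Label Cover.* For every $\varepsilon>0$ there are a finite set $\Lambda$ and a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to a nonempty biregular bipartite multigraph, with sides $\mathcal L,\mathcal R$ and a map $\pi_e:\Lambda\to\Lambda$ for each edge $e$. A labeling $g:\mathcal L\cup\mathcal R\to\Lambda$ satisfies the edge $e=(u,z)\in\mathcal L\times\mathcal R$ if $\pi_e(g(u))=g(z)$. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than an $\varepsilon$ fraction of the edges.

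The next lemma is a standard type of long-code reduction, close to the hardness results for rainbow coloring in [21]. We prove the form that we need.

**Lemma 5.** *For each integer $s\ge2$ and each $\delta\in(0,1]$, there are constants $k_0$ and $\kappa>0$ with the following property. From a 3-CNF formula $\varphi$ one can compute, in polynomial time, a set $\Omega$ and a nonempty list $\mathcal T$ of nonempty subsets of $\Omega$ of size at most $k_0$, such that:*

1. *if $\varphi$ is satisfiable, some map $\psi:\Omega\to\mathbb Z_s$ is surjective on every member of $\mathcal T$;*
2. *otherwise, every $W\subseteq\Omega$ with $|W|\ge\delta|\Omega|$ contains at least a $\kappa$ fraction of the members of $\mathcal T$.*

*Proof.* Put $h=s\ln(2/\delta)$, and take the Label Cover instance for $\varepsilon=\delta^2/(8h^2)$. Let $\Omega=\mathcal L\times\mathbb Z_s^\Lambda$. For $A\subseteq\mathbb Z_s^\Lambda$, let $\Lambda(A)$ be the set of labels $a$ for which $\{f(a):f\in A\}\ne\mathbb Z_s$.

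A *wedge* is an ordered pair of edges $e_1=(u_1,z)$ and $e_2=(u_2,z)$, possibly equal. For each wedge and each pair of nonempty sets $A_1,A_2\subseteq\mathbb Z_s^\Lambda$ such that
$$\pi_{e_1}(\Lambda(A_1))\cap\pi_{e_2}(\Lambda(A_2))=\emptyset,\tag{10}$$
add $(\{u_1\}\times A_1)\cup(\{u_2\}\times A_2)$ to $\mathcal T$. These sets have size at most $k_0=2s^{|\Lambda|}$. Each wedge contributes at least one set and at most $2^{k_0}$ sets.

Suppose $g$ satisfies every edge, and put $\psi(u,f)=f(g(u))$. For each listed set, (10) implies that $g(u_i)\notin\Lambda(A_i)$ for some $i$. So $\psi$ is surjective on that set.

Suppose instead that $\varphi$ is unsatisfiable, and let $W$ have density at least $\delta$. Write $W_u=\{f:(u,f)\in W\}$, and call $u$ *heavy* if $W_u$ has density at least $\delta/2$. At least a $\delta/2$ fraction of $\mathcal L$ is heavy. By biregularity and the Cauchy–Schwarz inequality, both $u_1$ and $u_2$ are heavy in at least a $\delta^2/4$ fraction of the wedges. For heavy $u$ we have $(1-1/s)^{|\Lambda(W_u)|}\ge\delta/2$, so $|\Lambda(W_u)|\le h$.

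Let $\theta$ be the fraction of wedges in which $u_1,u_2$ are heavy and (10) fails for $A_i=W_{u_i}$. Label each $u\in\mathcal L$ with a uniform element of $\Lambda(W_u)$. For each $z\in\mathcal R$, choose a uniform incident edge $e=(u,z)$ and a fresh uniform $a\in\Lambda(W_u)$, and label $z$ with $\pi_e(a)$. Use an arbitrary label whenever the set is empty.

This labeling satisfies an expected fraction of at least $\theta/h^2$ of the edges. Hence $\theta\le\varepsilon h^2=\delta^2/8$. So at least a $\delta^2/8$ fraction of the wedges contribute a subset of $W$, and $\kappa=2^{-k_0}\delta^2/8$ suffices. ∎

### B. Proving Theorem 3

*Construction.* From a formula $\varphi$ we build hypergraphs $\mathcal G_1,\dots,\mathcal G_\Delta$. Each $\mathcal G_k$ has maximum degree $k$. We write $V_k$ for its set of messages of degree $k$, and $n_k$ for its number of clients. We also define constants $\delta_k>0$ that do not depend on $\varphi$.

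The hypergraph $\mathcal G_1$ has one client and one message, and $\delta_1=1$. Given $\mathcal G_k$, apply Lemma 5 with $s=2^k$ and $\delta=\delta_k/2$. Put $\delta_{k+1}=\delta_k\kappa/(4k_0)$. Repeat the whole list $\mathcal T$, treating repeated entries as distinct, until
$$n_k|\Omega|\le\delta_k\kappa|\mathcal T|/4.\tag{11}$$

To form $\mathcal G_{k+1}$, take one copy of $\mathcal G_k$ for each $w\in\Omega$. For each $v\in V_k$ and each entry $T$ of $\mathcal T$, add a new client $(v,T)$. Its request-set consists of new messages $(v,T,w)$, one for each $w\in T$. Insert $(v,T,w)$ also into every request-set of copy $w$ that contains $v$.

The new messages have degree $k+1$, and the old messages keep their degrees. For fixed $\Delta$, the hypergraph $\mathcal H=\mathcal G_\Delta$ is computed in polynomial time.

*The satisfiable case.* Call a coloring $\chi$ of the clients with colors $0$ and $1$ *good* if each client $x$ has a message $d_x\in R_x$ such that $x$ is the only client of its color in $B_{d_x}$. Given a good coloring, the server sends $\sum_{x:\chi(x)=c}b_{d_x}$ for $c=0,1$. Each client knows all the other summands in the transmission of its color, so it is satisfied.

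We prove by induction that $\mathcal G_k$ has good colorings $\chi_a$, indexed by $a\in\mathbb Z_{2^k}$, with the following property: for every $v\in V_k$ and every color $c$, some $\chi_a$ gives all of $B_v$ the color $c$. For $k=1$, take the two possible colorings.

For the induction step, take $\psi$ from Lemma 5. For each pair $(a,c)\in\mathbb Z_{2^k}\times\{0,1\}$, color copy $w$ by $\chi_{\psi(w)+a}$ and give all new clients the color $c$. This defines $2^{k+1}$ colorings.

Each of them is good. An old client keeps the message it had in its copy. For a new client $(v,T)$, the map $\psi$ is surjective on $T$. So for some $w\in T$, all clients of copy $w$ at $v$ have color $1-c$, and the new client takes $(v,T,w)$.

Finally, let a new message $(v,T,w)$ and a color $c$ be given. Choose $a$ so that $\chi_{\psi(w)+a}$ gives all of $B_v$ the color $c$. The coloring indexed by $(a,c)$ then gives the color $c$ to every client at $(v,T,w)$. This completes the induction.

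*The unsatisfiable case.* Call $v\in V_k$ *full* for a decoding choice if $B_v$ is a chain. We prove by induction that every decoding choice for $\mathcal G_k$ has at least $\delta_k|V_k|$ full messages. This is clear for $k=1$.

Let $D$ be a decoding choice for $\mathcal G_{k+1}$. It induces a choice $D^w$ for $\mathcal G_k$: take the demands of the clients of copy $w$, and replace any demand $(v,T,w)$ by $v$. A chain for $D^w$ is also a chain for $D$ in copy $w$. This is because the replacement preserves membership in the request-sets of the copy, and demands that are distinct after it were distinct before.

For $v\in V_k$, let $W_v$ be the set of $w$ for which $v$ is full for $D^w$. By the induction hypothesis, these sets have average density at least $\delta_k$. So at least a $\delta_k/2$ fraction of them have density at least $\delta_k/2$. By Lemma 5, at least $\delta_k\kappa|V_k||\mathcal T|/2$ new clients $(v,T)$ satisfy $T\subseteq W_v$.

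These clients have distinct demands, since their request-sets are disjoint. At most $n_k|\Omega|$ of them share a demand with an old client. Consider any of the others, say $(v,T)$ with demand $(v,T,w)$. The clients of copy $w$ at $v$ form a chain, and $(v,T)$ can be appended to it. So $(v,T,w)$ is full.

By (11) and the bound $|V_{k+1}|\le k_0|V_k||\mathcal T|$, the number of full messages is at least
$$\delta_k\kappa|V_k||\mathcal T|/4\ge\delta_{k+1}|V_{k+1}|.$$
This completes the induction. Hence $\mu(\mathcal G_\Delta)=\Delta$, and the second case of the theorem follows from $\mu\le\beta^*\le\beta\le\Delta$. ∎

**Corollary 3.** *For each fixed $\Delta\ge3$, deciding whether a hypergraph of maximum degree $\Delta$ has $\beta^*(\mathcal H)=\Delta$ is coNP-complete.*

*Proof.* Hardness follows from Theorem 3. By Corollary 1, a certificate for $\beta^*(\mathcal H)<\Delta$ is a decoding choice with no chain of length $\Delta$. It is checked by testing each set $B_v$ of size $\Delta$ for a directed cycle in $G$. ∎

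**Remark 4.** Earlier hardness results for PICOD concern linear schemes. They give NP-hardness [1] and, under a stronger complexity assumption, an $\Omega(\log\log n)$ lower bound on the approximation ratio [22]. The conflict-free chromatic number of a hypergraph is NP-hard to approximate within any constant factor [23]. Theorem 3 covers nonlinear schemes over all finite fields, and its threshold matches the greedy guarantee exactly. Its recursion is modeled on Tutte's construction of triangle-free graphs with large chromatic number [24].

**Remark 5.** The chain number in Corollary 1 cannot be replaced by the nesting number. Run the recursion with $\mathcal T$ equal to the list of all two-element subsets of a set $\Omega$ with $|\Omega|\ge2/\delta$. Part 2 of Lemma 5 then holds with $\kappa=\delta^2/2$, so $\beta^*(\mathcal G_\Delta)=\Delta$. Each new request-set involves two different copies and contains no old message. By induction, no request-set contains another, and so $\eta(\mathcal G_\Delta)=1$.

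## VI. Discussion

We have characterized the PICOD problems whose broadcast rate meets the maximum-degree bound, and determined the gap below that bound up to a constant factor for linear schemes. For general schemes we have only placed the gap between the orders $3^{-\Delta/3}$ and $2^{-\Delta/3}$. It remains open whether nonlinear schemes can guarantee an exponentially larger saving than linear ones.

The characterization concerns the rate and does not extend to the integer length $\beta$. For $\Delta\ge6$, the hypergraph $\mathcal H_\Delta$ has $\beta=\Delta$ although $\mu<\Delta$. It would be interesting to know how small $\mu$ can be when $\beta=\Delta$. Another direction is to find the corresponding criterion when each client requests several messages.

## References

[1] S. Brahma and C. Fragouli, "Pliable index coding," *IEEE Trans. Inf. Theory*, vol. 61, no. 11, 2015.

[2] Y. Birk and T. Kol, "Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

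[3] L. Song and C. Fragouli, "A polynomial-time algorithm for pliable index coding," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[4] P. Krishnan, R. Mathew, and S. Kalyanasundaram, "Pliable index coding via conflict-free colorings of hypergraphs," *IEEE Trans. Inf. Theory*, vol. 70, no. 6, 2024.

[5] Tulasi Sowjanya B., V. Subramanian, and P. Krishnan, "Bounding the optimal length of pliable index coding via a hypergraph-based approach," in *Proc. IEEE ITW*, 2022; arXiv:2208.10389.

[6] Tulasi Sowjanya B. and P. Krishnan, "A hypergraph based lower bound on pliable index coding based on nested side-information sets," arXiv:2511.01539, 2025.

[7] T. Liu and D. Tuninetti, "Tight information theoretic converse results for some pliable index coding problems," *IEEE Trans. Inf. Theory*, vol. 66, no. 5, 2020.

[8] L. Ong, B. N. Vellambi, P. Sadeghi, and J. Kliewer, "Performance bounds on pliable index coding using absent receivers," arXiv:2512.06312, 2025.

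[9] M. J. Neely, A. S. Tehrani, and Z. Zhang, "Dynamic index coding for wireless broadcast networks," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[10] R. L. Brooks, "On colouring the nodes of a network," *Proc. Cambridge Philos. Soc.*, vol. 37, 1941.

[11] M. Molloy and B. Reed, *Graph Colouring and the Probabilistic Method*. Springer, 2002.

[12] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Broadcasting with side information: Bounding and approximating the broadcast rate," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, 2013.

[13] K. Shanmugam, A. G. Dimakis, and M. Langberg, "Local graph coloring and index coding," in *Proc. IEEE ISIT*, 2013.

[14] F. Arbabjolfaei and Y.-H. Kim, "Local time sharing for index coding," in *Proc. IEEE ISIT*, 2014.

[15] H. Maleki, V. R. Cadambe, and S. A. Jafar, "Index coding—an interference alignment perspective," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, 2014.

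[16] F. Arbabjolfaei and Y.-H. Kim, "On critical index coding problems," arXiv:1504.06760, 2015.

[17] N. Morrison and A. Scott, "Maximising the number of induced cycles in a graph," *J. Combin. Theory Ser. B*, vol. 126, 2017.

[18] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, no. 3, 1998.

[19] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, 1998.

[20] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.

[21] V. Guruswami and E. Lee, "Strong inapproximability results on balanced rainbow-colorable hypergraphs," *Combinatorica*, vol. 38, 2018.

[22] L. Song and C. Fragouli, "A deterministic algorithm for pliable index coding," arXiv:1601.05516, 2016.

[23] T.-V. Nakajima, Z. Verwimp, M. Wrochna, and S. Živný, "Complexity of approximate conflict-free, linearly-ordered, and nonmonochromatic hypergraph colourings," arXiv:2501.12062, 2025.

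[24] B. Descartes, "Solution to advanced problem no. 4526," *Amer. Math. Monthly*, vol. 61, 1954.
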